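# A Short Proof That Diagonal Estimation-Error Matrices Achieve Arbitrarily Small Loss

Claude

*Autonomous unpublished manuscript*

Robust portfolio optimization replaces a point estimate of the expected asset returns by an ellipsoid. Cornuéjols, Elçi and Patil proved that, for long-only, fully invested portfolios, an ellipsoid with a diagonal matrix can bring the robust portfolio arbitrarily close to any given true optimal portfolio, whatever the estimate. We prove this theorem by comparing two objective values and expanding a square. The argument uses no relative interiors, Lagrangian duality or convergence theorem for minimizers. It gives an explicit error bound and applies to every nonempty closed set of long-only, fully invested portfolios, convex or not. As in the original result, the matrix depends on the true optimal portfolio.

*Key words:* robust optimization, portfolio optimization, ellipsoidal uncertainty, chi-square distance

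## 1. Introduction

Consider an investor who divides one unit of capital among $n$ assets without selling short. Her portfolio is a point of the simplex $\Delta:=\{\mathbf{x}\in\mathbb{R}^n_+:\mathbf{1}^\top\mathbf{x}=1\}$. Given expected returns $\boldsymbol{\mu}$, a covariance matrix $\boldsymbol{\Sigma}$ and a risk threshold $v$, the model of Markowitz (1952) maximizes $\boldsymbol{\mu}^\top\mathbf{x}$ over

$$\mathcal{X}=\{\mathbf{x}\in\Delta:\ \mathbf{x}^\top\boldsymbol{\Sigma}\mathbf{x}\le v\}. \tag{1}$$

The investor has only an estimate $\hat{\boldsymbol{\mu}}$ of $\boldsymbol{\mu}$. She can guard against its error by optimizing for the worst case in an ellipsoid centered at $\hat{\boldsymbol{\mu}}$. This note concerns how much expected return she must give up if the matrix of the ellipsoid is required to be diagonal.

### 1.1. Literature Review

Stubbs and Vance (2005) discuss diagonal matrices in this role. Cornuéjols, Elçi and Köppe (2022) showed that such matrices can make the loss in expected return arbitrarily small, and they also treated several estimates at once. We follow the formulation in Theorem 1 of the later paper by Cornuéjols, Elçi and Patil (2024), hereafter CEP. Theirs is the most recent proof that we know of, and it is the one we compare with.

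The CEP proof has four steps. It sets aside the assets that no feasible portfolio holds. It moves the optimal portfolio into the relative interior of $\mathcal{X}$ and takes the reciprocals of the resulting positive weights as diagonal entries. It solves the case $\hat{\boldsymbol{\mu}}=\mathbf{0}$ by Lagrangian duality. Finally, it lets the radius of the ellipsoid grow, proves that the optimal values converge, and deduces that the solutions converge from Corollary 27.2.2 of Rockafellar (1970).

The effect of a large uncertainty set has been studied in other models too. Heckel et al. (2016) show that robust portfolios approach risk-based portfolios, such as the inverse-variance portfolio. Pflug et al. (2012) and Shyamalkumar and Wang (2026) obtain the equal-weight portfolio as a limit under distributional ambiguity. Chen et al. (2024, Proposition 3) give a rate of convergence to equal weights under a squared Euclidean penalty.

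### 1.2. Background on Robust Optimization

From now on, $\mathcal{X}$ may be any nonempty closed subset of $\Delta$. This covers (1) whenever the Markowitz model is feasible. An *optimal portfolio* is a maximizer $\mathbf{x}^*$ of $\boldsymbol{\mu}^\top\mathbf{x}$ over $\mathcal{X}$, and the *loss* of $\mathbf{y}\in\mathcal{X}$ is

$$\operatorname{loss}(\mathbf{y}):=\boldsymbol{\mu}^\top(\mathbf{x}^*-\mathbf{y}).$$

A positive definite *estimation-error matrix* $\boldsymbol{\Xi}$ and a radius $\kappa>0$ determine the ellipsoid $\{\mathbf{m}:(\mathbf{m}-\hat{\boldsymbol{\mu}})^\top\boldsymbol{\Xi}^{-1}(\mathbf{m}-\hat{\boldsymbol{\mu}})\le\kappa^2\}$. Maximizing the worst-case expected return over this ellipsoid is the problem

$$\max_{\mathbf{x}\in\mathcal{X}}\ \Big\{\hat{\boldsymbol{\mu}}^\top\mathbf{x}-\kappa\sqrt{\mathbf{x}^\top\boldsymbol{\Xi}\mathbf{x}}\Big\} \tag{2}$$

(Ben-Tal and Nemirovski 1999). CEP state their theorem directly for (2), and so do we. We call the maximizers of (2) *robust portfolios*. Optimal and robust portfolios exist because $\mathcal{X}$ is compact and both objectives are continuous.

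### 1.3. Contributions

We give a short, self-contained proof of both assertions of CEP's Theorem 1. We keep two of their ideas: reciprocal weights on the diagonal, and a large radius. Our observation is that the vector whose entries are inverted need not be feasible, or even be a portfolio. We simply add $\delta>0$ to every entry of $\mathbf{x}^*$ and compare the robust portfolio with $\mathbf{x}^*$ itself. The geometry of $\mathcal{X}$ then plays no part, and there is no auxiliary optimization problem to solve.

The devices involved are classical. Adding a constant to every weight is additive smoothing. The comparison of objective values is known in penalized estimation as the basic inequality (see Bühlmann and van de Geer 2011). The square that we expand is the one in the chi-square statistic of Pearson (1900). The proof does not rely on any result from these sources.

Section 2 contains the proof, followed by a short proof of CEP's companion theorem on zero loss. Section 3 concludes.

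## 2. Diagonal Estimation-Error Matrices

We state the theorem with explicit parameters. Its last sentence, applied to the set (1), gives Theorem 1 of CEP.

**THEOREM 1.** *Let $\mathcal{X}\subseteq\Delta$ be nonempty and closed, and let $\mathbf{x}^*$ be any optimal portfolio. Let $\hat{\boldsymbol{\mu}}\in\mathbb{R}^n$ and $M:=\max_i\hat\mu_i-\min_i\hat\mu_i$. For $0<\delta\le 1$, choose*

$$\boldsymbol{\Xi}=\operatorname{diag}\Big(\frac{1}{x_i^*+\delta}\Big),\qquad \kappa=\frac1\delta .$$

*Then every robust portfolio $\mathbf{y}$ satisfies*

$$\|\mathbf{y}-\mathbf{x}^*\|_2^2\le 2\delta\,(n+2M+M^2). \tag{3}$$

*In particular, for each $\epsilon>0$ there are a diagonal positive definite $\boldsymbol{\Xi}$ and a $\kappa>0$ for which every robust portfolio $\mathbf{y}$ has $\|\mathbf{y}-\mathbf{x}^*\|_2<\epsilon$ and $\operatorname{loss}(\mathbf{y})<\epsilon$.*

*Proof.* Put $w_i:=x_i^*+\delta$. Since $0\le x_i^*<w_i$, we have $\mathbf{x}^{*\top}\boldsymbol{\Xi}\mathbf{x}^*=\sum_i (x_i^*)^2/w_i\le\sum_i x_i^*=1$. The objective of (2) is at least as large at $\mathbf{y}$ as at $\mathbf{x}^*$, so

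$$\sqrt{\mathbf{y}^\top\boldsymbol{\Xi}\mathbf{y}}\ \le\ \sqrt{\mathbf{x}^{*\top}\boldsymbol{\Xi}\mathbf{x}^*}+\delta\,\hat{\boldsymbol{\mu}}^\top(\mathbf{y}-\mathbf{x}^*)\ \le\ 1+\delta M, \tag{4}$$

where we used that $\hat{\boldsymbol{\mu}}^\top\mathbf{y}$ and $\hat{\boldsymbol{\mu}}^\top\mathbf{x}^*$ are weighted averages of the $\hat\mu_i$. Expanding the square, with $\sum_i y_i=1$ and $\sum_i w_i=1+n\delta$, and then applying (4), we get

$$\sum_{i=1}^n\frac{(y_i-w_i)^2}{w_i}\ =\ \mathbf{y}^\top\boldsymbol{\Xi}\mathbf{y}-1+n\delta\ \le\ \delta\,(n+2M+M^2). \tag{5}$$

This gives (3), because $w_i\le2$ and $\sum_i(y_i-w_i)^2=\|\mathbf{y}-\mathbf{x}^*\|_2^2+n\delta^2$. Since $\operatorname{loss}(\mathbf{y})\le\|\boldsymbol{\mu}\|_2\|\mathbf{y}-\mathbf{x}^*\|_2$, the last assertion follows by taking $\delta$ small. □

The identity in (5) explains the theorem. On the simplex, the estimation risk $\mathbf{y}^\top\boldsymbol{\Xi}\mathbf{y}$ differs by a constant from a weighted squared distance between $\mathbf{y}$ and $\mathbf{x}^*+\delta\mathbf{1}$. Penalizing the estimation risk therefore penalizes that distance.

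The estimate enters (3) only through $M$. Hence a single pair $(\boldsymbol{\Xi},\kappa)$ achieves a given accuracy for all estimates in a bounded set. This covers any finite collection of estimates, a setting considered by Cornuéjols, Elçi and Köppe (2022). Moreover, since $\mathcal{X}$ need not be convex, the theorem allows cardinality constraints and minimum position sizes.

Arbitrarily small loss cannot be improved to zero loss in general. The following example is CEP's, with a direct verification.

**EXAMPLE 1.** Let $n=2$ and let $\mathcal{X}$ be given by (1), with $\Sigma_{11}<v$, $\mu_1>\mu_2$ and $\hat\mu_1<\hat\mu_2$. Only the portfolio $(1,0)$ has zero loss, and $(1-t,t)$ is feasible for small $t>0$. For any positive definite $\boldsymbol{\Xi}=\operatorname{diag}(\xi_1,\xi_2)$ and any $\kappa>0$, the objective of (2) at $(1-t,t)$ has derivative $\hat\mu_2-\hat\mu_1+\kappa\sqrt{\xi_1}>0$ at $t=0$. Thus $(1,0)$ is never a robust portfolio.

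CEP's Theorem 2 says that zero loss is attainable when the optimal portfolio holds every asset. We use their ellipsoid and replace their duality argument by the Cauchy–Schwarz inequality.

**THEOREM 2.** *Let $\mathcal{X}\subseteq\Delta$ be nonempty and closed, and let $\mathbf{x}^*$ be an optimal portfolio with $x_i^*>0$ for all $i$. For each $\hat{\boldsymbol{\mu}}\in\mathbb{R}^n$ there are a diagonal positive definite $\boldsymbol{\Xi}$ and a $\kappa>0$ for which $\mathbf{x}^*$ is the only robust portfolio.*

*Proof.* Take $\lambda$ so large that every entry of $\mathbf{a}:=\hat{\boldsymbol{\mu}}+\lambda\mathbf{1}$ is positive. Set $\boldsymbol{\Xi}=\operatorname{diag}(a_i/x_i^*)$ and $\kappa=\sqrt{\mathbf{a}^\top\mathbf{x}^*}$. For $\mathbf{x}\in\mathcal{X}$, the Cauchy–Schwarz inequality gives

$$\hat{\boldsymbol{\mu}}^\top\mathbf{x}+\lambda=\sum_{i=1}^n\sqrt{a_ix_i^*}\cdot\sqrt{\frac{a_i}{x_i^*}}\;x_i\ \le\ \kappa\sqrt{\mathbf{x}^\top\boldsymbol{\Xi}\mathbf{x}}.$$

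Equality holds exactly when $\mathbf{x}$ is proportional to $\mathbf{x}^*$, which in $\Delta$ means $\mathbf{x}=\mathbf{x}^*$. So the objective of (2) equals $-\lambda$ at $\mathbf{x}^*$ and is smaller at every other feasible portfolio. □

## 3. Conclusion

For long-only, fully invested portfolios, the near-optimality of diagonal estimation-error matrices follows from the two displays (4) and (5). The argument needs one parameter and no case distinctions, and it does not use the form of the risk constraint. Like the CEP construction, ours is built from the unknown portfolio $\mathbf{x}^*$. It shows what diagonal matrices can achieve, and it does not provide a rule for choosing one from data.
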